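# Time-Varying Shortest Paths That Do Not Revisit a Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a network with $n$ vertices in which the transit time and the length of each arc are given by tables indexed by the departure time, waiting at each vertex is bounded, and the destination must be reached by time $T$. Cai, Kloks, and Wong find a shortest route in time nearly linear in the size of the tables, but their route may revisit vertices. We determine the cost of forbidding this. For planar networks and horizons $n\le T\le 2^{o(n)}$ that grow regularly with $n$, the optimal running time is $2^{\Theta(\sqrt{n\log T})}$, assuming the Exponential Time Hypothesis (ETH). For dynamic programs that use only minima and sums of lengths, the same lower bound holds with no hypothesis. Both lower bounds apply to networks of maximum degree six with constant transit times and with zero waiting, or any fixed waiting bound. The matching algorithm works for every class of networks that excludes a fixed minor. It follows that, under ETH, finding a restless temporal path in a planar graph with polynomial lifetime takes time $2^{\Theta(\sqrt{n\log n})}$.

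## 1. INTRODUCTION

In an ordinary network with nonnegative lengths, a shortest route never needs to pass through a vertex twice. This changes when the data vary over time and waiting is limited, since a detour around a cycle may be the only way to be present when an arc becomes cheap.

Cai, Kloks, and Wong [6] studied such networks under a deadline $T$. For $n$ vertices, $m$ arcs, and positive transit times, their algorithms take $O(T(m+n))$ time with arbitrary or zero waiting, and $O(T(m+n\log T))$ time with vertex-dependent waiting bounds. Linear time is now known in a general model [5]. The recursions of [6] remember only the current vertex and the time, so they find a shortest *walk*. With arbitrary waiting, any revisit can be replaced by a wait. In the other two variants it cannot, and a walk may be unacceptable. A router may discard a packet that it has already handled, and a depot may refuse to take a shipment back. In this article, we ask how far the results of [6] extend to *simple* paths.

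Polynomial time in $n$ and $T$ is out of reach. Casteigts et al. [7] showed that simple paths with bounded waiting, which they call restless, are NP-hard to find, and their reduction excludes time $2^{o(n)}$ under ETH. For parameterized results, see [7, 8, 14, 19]. Transport networks, however, are often planar or nearly so. For planar networks, the best bounds that we know of come from standard arguments. Dynamic programming on a tree decomposition, as in [2, 3], gives $2^{O(\sqrt n\,\log(nT))}$, and the planar Hamiltonian path problem gives $2^{\Omega(\sqrt n)}$ under ETH [9]. The upper bound says nothing once $T\ge 2^{\sqrt n}$, and the lower bound does not depend on $T$.

We show that the correct exponent is the geometric mean $\sqrt{n\log T}$ of these two. We first prove a lower bound of $2^{\Omega(\sqrt{n\log T})}$ for planar networks. It holds under ETH for all algorithms and all regularly growing horizons $n\le T\le 2^{o(n)}$. It holds unconditionally, for $n\le T\le 2^n$, for recursions that use only minima and sums, as those of [6] do. We then give such a recursion that attains the bound on every class that excludes a fixed minor. Thus the optimal time is $2^{\Theta(\sqrt{n\log n})}$ for $T=n$ and $2^{\Theta(n^{3/4})}$ for $T\approx 2^{\sqrt n}$. Finally, we classify all minor-closed classes under ETH. The optimal time is polynomial, $2^{\Theta(\sqrt{n\log T})}$, or $2^{\Theta(n)}$.

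The exponent has a simple explanation. Along the path, the clock carries $\log T$ bits. Between two different parts of the path, a contested vertex carries one bit. A good cut should therefore cross the path about $\sqrt{n/\log T}$ times, and it can afford to run beside the path for about $\sqrt{n\log T}$ vertices. Our algorithm lists a family of cuts that serves every path. Our lower bound is a rectangular array with these two side lengths.

Several ingredients have precedents. Storing a choice as a delay is used in [7, 14]. Arrays whose rows hold truth values and whose columns test clauses are used in [15], and a geometric mean appears in the complexity of coloring disk graphs [4]. The unconditional bound uses the rectangle method for semiring computations [12, 13]. Enumerating the possible separators of an unknown solution is the strategy of [17], and Step 2 in the proof of Lemma 7 adapts a standard argument for sparse graphs [10].

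Section 2 states the problem. Section 3 constructs the hard network, and Sections 4 and 5 derive the two lower bounds from it. Section 6 gives the algorithm. Section 7 treats minor-closed classes and restless paths, and Section 8 concludes.

## 2. PROBLEM FORMULATION

We use the model of [6]. Let $G=(V,E)$ be a directed graph with no loops or multiple arcs, let $n=|V|$ and $m=|E|$, and let $s\ne z$ be two vertices. For each arc $e$ and each integer $u\in[0,T]$, tables give an integer *transit time* $b(e,u)\ge0$ and a *length* $c(e,u)\ge 0$. Each vertex $x$ has a waiting bound $\mathcal U_x\ge 0$. Planarity, degrees, and minors refer to the underlying simple undirected graph $\Gamma$. An addition or comparison of lengths counts as one step, and logarithms are to base 2.

**Definition 1.** *A* timed arc *is a pair $a=(e,u)$ with $u\ge 0$ and $u+b(e,u)\le T$. It departs at $\mathrm{dep}(a)=u$ and arrives at $\mathrm{arr}(a)=u+b(e,u)$. For a set or sequence $F$ of timed arcs, $c(F)$ is the sum of their lengths.*

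**Definition 2.** *A* walk *is a sequence $a_1,\dots,a_r$ of timed arcs that leads from $s$ to $z$ and satisfies C1 and C2 below. It is a* simple path *if it also satisfies C3.*

C1. $\mathrm{dep}(a_1)\le\mathcal U_s$.

C2. $0\le \mathrm{dep}(a_{i+1})-\mathrm{arr}(a_i)\le \mathcal U_x$, where $x$ is the vertex between $a_i$ and $a_{i+1}$.

C3. No vertex is visited twice.

The *Time-Varying Constrained Shortest Simple Path problem* (TCSSP problem) asks for a simple path of minimum length.

**Definition 3.** *An integer function $\tau$ is an* admissible horizon *if $\tau(n)$ is computable in time polynomial in $n$, $\log\tau(n)=o(n)$, and, for all large $n$, $\tau(n)\ge n$ and $\tau(n+1)\le\tau(n)^2$.*

Examples are $n$, $n^3$, $2^{\lceil\sqrt n\rceil}$, and $2^{\lceil n/\log n\rceil}$. We use ETH in the following form [11]: satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$.

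## 3. A PLANAR NETWORK

Fix integers $k\ge2$, $\ell\ge1$, and $M\ge1$, and let

$$Q=2^\ell,\qquad R=4\ell+2M+Q.$$

For $1\le i\le k$ and $1\le j\le M$, let $S_{ij}$ be a subset of $\{0,\dots,Q-1\}$. We build a network with zero waiting, constant transit times, and any horizon $T\ge kR$. An arc has length 0 at the times when it is declared *open*, and length 1 otherwise. A walk is *open* if its length is 0.

**Definition 4.** *A* delay chain *has vertices $g_0,\dots,g_\ell$ and $g'_1,\dots,g'_\ell$. For $1\le h\le\ell$, it has arcs $(g_{h-1},g_h)$, $(g_{h-1},g'_h)$, and $(g'_h,g_h)$, with transit times $2$, $1$, and $1+2^{h-1}$, respectively. These arcs are always open.*

The possible times from $g_0$ to $g_\ell$ are exactly $2\ell+\sigma$ for $0\le\sigma<Q$. We call $\sigma$ the *delay*.

The network has $k$ rows. Row $i$ has vertices $v_{i,0},\dots,v_{i,M}$. It is traversed in this order if $i$ is odd, and in the reverse order if $i$ is even. Between rows $i$ and $i+1$ lie *shared vertices* $q_{i,1},\dots,q_{i,M}$. The *cell* $(i,j)$ joins $v_{i,j-1}$ and $v_{i,j}$, in the direction of the row, by the following routes:

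- the *straight* route, which is one arc of transit time 2;
- if $i>1$, the *upper* route, which is two arcs of transit time 1 through $q_{i-1,j}$;
- if $i<k$, the *lower* route, which is two arcs of transit time 1 through $q_{i,j}$.

If $(i,j)$ is the $h$th cell of its row in the order of traversal, put

$$\theta_{ij}=(i-1)R+1+2\ell+2(h-1).$$

For every $0\le\sigma<Q$, the first arcs of the upper and lower routes are open at time $\theta_{ij}+\sigma$, and their second arcs are open at time $\theta_{ij}+\sigma+1$. The straight arc is open at the times $\theta_{ij}+\sigma$ with $\sigma\in S_{ij}$.

Finally, take vertices $s=s_1,s_2,\dots,s_{k+1}=z$ and $s'_1,\dots,s'_k$. The *gate* $(s_i,s'_i)$ has transit time 1 and is open only at time $(i-1)R$. One delay chain leads from $s'_i$ to the first vertex of row $i$. Another leads from the last vertex of row $i$ to $s_{i+1}$. Figure 1 shows a small case.

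```
s1 -> s1' -[delay]-> v10 -----> v11 -----> v12 -[delay]-> s2
                        \      /   \      /               |
                          q11        q12                  |
                        /      \   /      \               v
         z <-[delay]- v20 <---- v21 <----- v22 <-[delay]- s2'
```

**Fig. 1.** The network for $k=M=2$.

**Lemma 1.** *The network is planar, has maximum degree at most six, and has at most $k(2M+4\ell+1)$ vertices.*

*Proof.* Place $v_{i,j}$ at $(2j,-2i)$ and $q_{i,j}$ at $(2j-1,-2i-1)$. The arcs of the cells are then noncrossing segments. Each row ends on the side where the next row begins, so the gates and chains can be drawn outside the array without crossings. The degree bound is immediate. The number of vertices is $1+k(4\ell+M+1)+(k-1)M$. ■

**Lemma 2.** *An open walk traverses rows $1,\dots,k$ in order. In row $i$, it has a delay $\sigma_i$ and enters every cell $(i,j)$ at time $\theta_{ij}+\sigma_i$. It takes the straight route of that cell only if $\sigma_i\in S_{ij}$. Every choice of delays and routes that obeys this last rule is realized by an open walk. The walk is simple if and only if no shared vertex is used twice.*

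*Proof.* An open walk leaves $s_i$ at time $(i-1)R$ and acquires a delay $\sigma_i$ in the next chain. It therefore enters the first cell of row $i$ at the stated time. Every route through a cell takes two time units.

We must check that the walk cannot change rows at a shared vertex. The arcs of the cells in row $i$ are open only at times strictly between $(i-1)R$ and $iR$. When the walk reaches a shared vertex from row $i$, the time lies in this interval. The outgoing arc that belongs to the other row is then closed. Hence the walk completes row $i$ and proceeds to $s_{i+1}$.

Conversely, given the delays and routes, choose the delay $Q-1-\sigma_i$ in the chain after row $i$. The walk then reaches $s_{i+1}$ at time $iR$, as required. Only shared vertices can be visited twice. ■

**Lemma 3.** *Every open simple path uses at least one straight route in each column $j$. An open simple path exists if and only if there are $\sigma_1,\dots,\sigma_k$ such that, for each $j$, some $i$ satisfies $\sigma_i\in S_{ij}$.*

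*Proof.* Column $j$ has $k$ cells but only $k-1$ shared vertices. A simple path must therefore cross one of these cells, say $(i,j)$, by its straight route. By Lemma 2, $\sigma_i\in S_{ij}$.

Conversely, for each $j$ choose a row $r_j$ with $\sigma_{r_j}\in S_{r_jj}$. In column $j$, take the straight route in row $r_j$, the lower route in all rows $i<r_j$, and the upper route in all rows $i>r_j$. Each shared vertex is used exactly once. ■

As an example, let $k=M=2$ and $\ell=1$, so that $R=10$. Let $S_{11}=S_{21}=\{1\}$, $S_{12}=\{0\}$, and $S_{22}=\varnothing$. These sets encode the formula $(\xi_1\vee\xi_2)\wedge\neg\xi_1$. With $\sigma_1=0$, the path visits $v_{1,0},q_{1,1},v_{1,1},v_{1,2}$ at times $3,4,5,7$ and reaches $s_2$ at time 10. With $\sigma_2=1$, it then visits $v_{2,2},q_{1,2},v_{2,1},v_{2,0}$ at times $14,15,16,18$ and reaches $z$ at time 20.

**Remark 1.** An open walk exists for every choice of the sets $S_{ij}$, since a walk may avoid all straight routes. The shortest walk thus gives no information about these instances.

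The next lemma introduces waiting and fits the network to prescribed values of $n$ and $T$.

**Lemma 4.** *Fix an integer $U\ge0$. For all large $n$ and all $n\le T\le2^n$, one can compute $k\ge2$, $\ell\ge 1$, and*

$$M=k\ell=\Theta\big(\sqrt{n\log T}\big)$$

*such that the network can be realized with $n$ vertices, horizon $T$, and all waiting bounds equal to $U$. Lemmas 2 and 3 remain valid, with all times multiplied by $U+1$.*

*Proof.* Multiply all transit times and all open times by $U+1$, and close every arc at all other times. Each wait in an open walk is then a multiple of $U+1$ and at most $U$, so it is zero.

Let $\beta=8(U+1)$, and put

$$\ell=\Big\lfloor \frac{\log T}{4\beta}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac{n}{\beta\ell}}\Big\rfloor .$$

For large $n$ we have $\ell\ge1$. Since $\log T\le n$, we have $k\ge2$. Also $k\ell=\Theta(\sqrt{n\log T})$ and $k^2\ell\le n/\beta$. By Lemma 1, the network has at most $5k^2\ell\le n$ vertices, and we add isolated vertices to reach $n$. For large $n$, the horizon that it needs is

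$$(U+1)kR\le (U+1)(4k^2\ell+kQ)\le \frac n2+(U+1)\sqrt n\,T^{1/32}\le T. \qquad ■$$

## 4. ARBITRARY ALGORITHMS

We let each row hold the values of $\ell$ variables and let each column test one clause.

**Lemma 5.** *Let $\varphi$ be a CNF formula with at most $k\ell$ variables and with $M$ clauses. The sets $S_{ij}$ can be chosen, in time polynomial in $k$, $M$, and $Q$, so that an open simple path exists if and only if $\varphi$ is satisfiable.*

*Proof.* Divide the variables into $k$ groups of at most $\ell$. Read $\sigma\in\{0,\dots,Q-1\}$, in binary, as an assignment to a group. Put $\sigma$ in $S_{ij}$ if this assignment to group $i$ makes some literal of clause $j$ true. Now apply Lemma 3. ■

**Theorem 1.** *Assume ETH. Fix an integer $U\ge0$ and an admissible horizon $\tau$. The TCSSP problem with $T=\tau(n)$ cannot be solved in time $2^{o(\sqrt{n\log T})}$. This holds even for planar networks of maximum degree six with positive constant transit times, lengths in $\{0,1\}$, and all waiting bounds equal to $U$.*

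*Proof.* Let $M(n)$ be the value of $M$ that Lemma 4 gives for $T=\tau(n)$. It is defined for all $n\ge n_0$, for some constant $n_0$. Since $\log\tau(n)\le2\log\tau(n-1)$ for large $n$, we have $M(n)=O(M(n-1))$.

Let $\varphi$ be a 3-CNF formula with $\mu$ clauses, where $\mu$ is large. It has at most $3\mu$ variables. Choose the least $n\ge n_0$ with $M(n)\ge3\mu$. Then $M(n)=O(\mu)$, and hence $\sqrt{n\log T}=O(\mu)$. Repeat clauses until there are $M(n)$ of them, and apply Lemmas 4 and 5.

Since $\log n\le\log T=o(\sqrt{n\log T})$, the tables are written in time $(nT)^{O(1)}=2^{o(\mu)}$. An algorithm with the stated running time would decide in time $2^{o(\mu)}$ whether the optimum is 0, and thus whether $\varphi$ is satisfiable. ■

## 5. RECURSIONS WITH MINIMA AND SUMS

Once the graph, the transit times, and the waiting bounds are fixed, the recursions of [6] become fixed sequences of minima and sums of lengths. For computations of this kind, we need no hypothesis.

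**Definition 5.** *Fix all data except the lengths. A* $(\min,+)$ circuit *has as inputs the lengths $c(e,u)$ and constants from $[0,\infty]$. Each gate takes the minimum or the sum of two earlier values. The circuit* solves *the TCSSP problem if it outputs the optimum for all nonnegative real lengths.*

Such a circuit is also correct when some lengths are $\infty$, as one sees by taking limits.

Consider the network of Section 3, possibly scaled as in Lemma 4, with $S_{ij}=\{0,\dots,Q-1\}$ for all $i$ and $j$. Give length $\infty$ to every closed timed arc. For each cell $(i,j)$, each route $\alpha$ of that cell, and each delay $\sigma$, let the length of the first arc of $\alpha$, at the time corresponding to $\sigma$, be a variable $y(i,j,\sigma,\alpha)$. Give length 0 to all remaining timed arcs.

Call a set of variables *feasible* if it is the set met by some simple path that avoids closed timed arcs. The optimum is the least sum of a feasible set. By Lemmas 2 and 3, every feasible set has the following properties:

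F1. It has exactly one variable for each of the $kM$ cells.

F2. Its variables in any one row have the same delay.

F3. It has a straight route in every column.

**Lemma 6.** *A $(\min,+)$ circuit that solves the TCSSP problem on this network has at least $\min\{2^{k\ell/6},(6/5)^M\}$ gates, provided that $kM\ge4$.*

*Proof.* Make the above substitution in the circuit. An *expansion* of a gate is obtained by unfolding the circuit below it into a tree and keeping one of the two inputs at each minimum. The value of the gate is the minimum, over its expansions, of the sum of the leaves.

We first claim that *the variables in any expansion of the output with finite constants include a feasible set*. Set these variables to 0 and all others to $\infty$. The output is then finite, which proves the claim.

Next, *every feasible set $F$ has an expansion of the output whose variable leaves are the members of $F$, each once, and whose constants are 0*. Set the variables of $F$ to 1 and all others to $\infty$. The output is $kM$. An expansion attaining this value uses only variables of $F$. By the first claim and F1, it uses all of them. Its value leaves no room for a repetition or a positive constant.

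For delays $\sigma_1,\dots,\sigma_k$ and rows $r_1,\dots,r_M$, the proof of Lemma 3 gives a feasible set whose only straight route in column $j$ is in row $r_j$. Call these $Q^kk^M$ sets *standard*. For each standard set $F$, fix an expansion as above. Descend from its root, always to a child with the most variable leaves, until there are at most $2kM/3$ such leaves. More than $kM/3$ remain, so the node reached is a gate $g$. Assign $F$ to $g$. Write $F=F^{\rm in}\cup F^{\rm out}$, where $F^{\rm in}$ consists of the variables below this node.

Let $F_1$ and $F_2$ be assigned to the same gate $g$. Exchanging the two subtrees at $g$ gives two more expansions of the output. Together they have $2kM$ variable leaves, and each includes a feasible set. Hence each has exactly $kM$ variable leaves, and

$$F_1^{\rm in}\cup F_2^{\rm out}\ \text{ is feasible.}\tag{1}$$

By F1, the sets $F^{\rm in}$ of all $F$ assigned to $g$ occupy the same set $I$ of cells, and $kM/3<|I|\le2kM/3$. Call a row *split* if it has cells both in $I$ and outside $I$. We bound the fraction of standard sets assigned to $g$.

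Suppose that at least $k/6$ rows are split. By (1) and F2, the delay of a split row is the same in all sets assigned to $g$. The fraction is therefore at most $Q^{-k/6}$.

Suppose that fewer than $k/6$ rows are split. At least $k/3$ rows meet $I$, and at least $k/3$ rows meet its complement. So more than $k/6$ rows lie wholly in $I$, and more than $k/6$ lie wholly outside it. Fix a column $j$. If the straight cell of $F_1$ in this column were outside $I$ and that of $F_2$ were inside $I$, the set in (1) would violate F3. Hence the cell $(r_j,j)$ is on the same side of $I$ for all sets assigned to $g$. This excludes more than $k/6$ values of $r_j$. As this holds for every column, the fraction is at most $(5/6)^M$.

Every standard set is assigned to some gate, and the bound follows. ■

For $M=k\ell$, the bound is $2^{M/6}$. Lemmas 4 and 6 therefore give

**Theorem 2.** *Fix an integer $U\ge0$. For all large $n$ and all $n\le T\le2^n$, there is a planar network with $n$ vertices, maximum degree at most six, positive constant transit times, and all waiting bounds equal to $U$, on which every $(\min,+)$ circuit that solves the TCSSP problem has $2^{\Omega(\sqrt{n\log T})}$ gates.*

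## 6. A MATCHING ALGORITHM

In this section, the waiting bounds are arbitrary and the transit times may vary and may be zero. We assume that $\Gamma$ has no $K_t$ minor, and constants may depend on $t$. Planar graphs have no $K_5$ minor. We use two known facts about graphs with $h$ vertices and no $K_t$ minor.

- Such a graph has at most $\rho h$ edges, where $\rho=\rho(t)$ [16].
- Its vertices can be partitioned into sets $S,V_1,V_2$ such that $|S|\le t^{3/2}\sqrt h$, $|V_1|,|V_2|\le2h/3$, and no edge joins $V_1$ to $V_2$ [1].

Given an ordering of the vertices and a prefix of it, call a vertex of the prefix *active* if it has a neighbor outside the prefix. List $S$ first, and then $V_1$ and $V_2$, each ordered recursively. Since $1+6\sqrt{2/3}<6$, induction shows that *every prefix of this ordering has at most $6t^{3/2}\sqrt h$ active vertices*.

The algorithm will discard the vertices of $G$ in stages and remember the timed arcs that cross the current cut. Each such arc costs $O(\log(nT))$ bits, so the cuts must cross the unknown path rarely. The following lemma supplies them.

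**Lemma 7.** *Let $L$ be an integer with $\log n\le L\le n$. In time $2^{O(\sqrt{nL})}$, one can compute a number $f=O(\sqrt{n/L})$ and a family $\mathcal W$ of $2^{O(\sqrt{nL})}$ subsets of $V$ with the following property. For every simple path $P$ in $\Gamma$, there is a decreasing chain of members of $\mathcal W$ from $V$ to $\varnothing$ such that*

*(i) the difference of two consecutive members contains at most one vertex of $P$, and*

*(ii) for each member $W$, at most $f$ edges of $P$ have exactly one end in $W$.*

*Proof.* The *volume* of a vertex set is the sum of its degrees. Thus $V$ has volume at most $2\rho n$. A *block* is either a single vertex or a connected set of volume at most $2L$. A block has at most $2L$ vertices.

A connected set of volume at most $2L$ is determined by one of its vertices and $2L$ bits: search the set breadth first, and record for each scanned neighbor whether it belongs to the set. Hence there are at most $n+n4^L=2^{O(L)}$ blocks, and they can be listed in $2^{O(L)}$ time. Put

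$$w=\Big\lceil 6t^{3/2}\sqrt{(\rho+1)(4\rho n/L+1)}\Big\rceil,\qquad f=2w+2 .$$

The family $\mathcal W$ consists of $V$ and of all sets formed as follows. Choose at most $3w+1$ blocks, choose a subset $X$ of their union, and take the union of at most $f+1$ components of $\Gamma-X$. The number of choices is at most

$$2^{O(Lw)}\cdot2^{2L(3w+1)}\cdot(n+1)^{f+1}=2^{O(\sqrt{nL})}.$$

Now fix $P$. The following steps prove that the chain exists; the algorithm does not perform them.

*Step 1: Cover most of the graph by few blocks.* Cut $P$ into subpaths by repeatedly removing the longest initial portion that is a block. Two consecutive subpaths have total volume greater than $2L$, so there are at most $2\rho n/L+1$ of them. From the vertices off $P$, repeatedly remove a block of volume at least $L$, for as long as possible. This happens at most $2\rho n/L$ times. Let $\mathcal A$ be the set of all blocks obtained, so that $|\mathcal A|\le4\rho n/L+1$.

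Call the components of the remaining graph *remnants*. Every vertex of a remnant has degree less than $L$, or it would have been removed. Every remnant has volume less than $L$, or we could grow in it a connected set with volume between $L$ and $2L$. Thus remnants are blocks. They avoid $P$, and no two of them are adjacent.

*Step 2: Select few remnants.* Let $J$ be the graph on $\mathcal A$ in which two blocks are joined when they are adjacent in $\Gamma$. As long as some unselected remnant is adjacent to two members of $\mathcal A$ that are not joined in $J$, *select* this remnant, call the two members its *partners*, and join them in $J$.

Contracting each selected remnant into one of its partners shows that $J$ is a minor of $\Gamma$. Each selection adds an edge to $J$, so at most $\rho|\mathcal A|$ remnants are selected. At the end, the members of $\mathcal A$ adjacent to any one unselected remnant are pairwise joined in $J$.

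*Step 3: Order the blocks.* Delete the unselected remnants from $\Gamma$. Contract each member of $\mathcal A$ and each selected remnant to a vertex. The resulting minor has at most $(\rho+1)|\mathcal A|$ vertices. Its vertices therefore have an ordering $B_1,\dots,B_h$ in which each prefix has at most $w$ active members.

For $0\le i<h$, put $Y_i=B_1\cup\dots\cup B_i$, and call $B_j$ *later* if $j>i$. Let $X_i$ be the union of the blocks that are active in this prefix and of those partners of active selected remnants that lie in the prefix. Then $X_i\subseteq Y_i$, and $X_i$ is a union of at most $3w$ blocks.

We claim that *no path in $\Gamma-X_i$ joins $Y_i$ to a later block*. Otherwise, take a shortest such path, from $B\subseteq Y_i\setminus X_i$ to a later block $B'$. Its interior lies in unselected remnants. The interior is not empty, because $B$ is not active. It lies in a single remnant, because remnants are not adjacent. Hence $B$ and $B'$ belong to $\mathcal A$ and are joined in $J$. They are not adjacent in $\Gamma$, so they are the partners of a selected remnant $B''$. If $B''$ is later, then $B$ is active. If not, then $B''$ is active, since it is adjacent to $B'$. In both cases $B\subseteq X_i$, a contradiction.

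*Step 4: Form the chain.* Starting from $Y=\varnothing$, add to $Y$ the vertices of $B_1,B_2,\dots,B_h$, one at a time. Within a block that is a subpath of $P$, follow the order of $P$. Let $W(Y)$ be the union of the components of $\Gamma-Y$ that meet $P$. The chain consists of $V$ followed by the sets $W(Y)$, with repetitions omitted. It decreases to $\varnothing$. The vertices of $P$ in $W(Y)$ are exactly those outside $Y$, and this gives (i).

At each stage, $Y=Y_i\cup D$ for some $i<h$ and some $D\subseteq B_{i+1}$. Consider an edge of $P$ with exactly one end in $Y$. If this end is in $Y_i$, the edge leaves an active block that is a subpath of $P$. Otherwise, it leaves the subpath $D$. There are at most $2w+2=f$ such edges, and this gives (ii).

It follows that at most $f+1$ components of $\Gamma-Y$ meet $P$. Every vertex of $P$ outside $Y$ lies in a later block. By Step 3, its component in $\Gamma-(X_i\cup D)$ avoids $Y_i$, and so it is also its component in $\Gamma-Y$. Since $X_i\cup D$ is contained in the union of at most $3w+1$ blocks, $W(Y)\in\mathcal W$. ■

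We next express C1–C3 as conditions at single vertices.

**Definition 6.** *A set $F$ of timed arcs is* valid at $x$ *if its members incident with $x$ are as follows. For $x=s$, there is exactly one, and it leaves $s$ no later than $\mathcal U_s$. For $x=z$, there is exactly one, and it enters $z$. For any other $x$, either there are none, or there are exactly two, $a$ entering and $a'$ leaving, with $0\le\mathrm{dep}(a')-\mathrm{arr}(a)\le\mathcal U_x$.*

A simple path is valid at every vertex. Conversely, a set that is valid at every vertex consists of a simple path and possibly some disjoint cycles of zero transit time. Lengths are nonnegative, so the least length of such a set is the optimum.

**Definition 7.** *A* state *is a pair $(W,C)$, where $W\in\mathcal W$ and $C$ is a set of at most $f$ timed arcs, each with exactly one end in $W$. Let $(W,C)$ and $(W',C')$ be states with $W'\subsetneq W$, and let $D=W\setminus W'$. A* move *from the first to the second is a set $A$ of at most two timed arcs, each with an end in $D$, such that*

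*(a) $A$ is valid at every vertex of $D$;*

*(b) the members of $A$ with an end outside $W$ are exactly the members of $C$ with an end in $D$;*

*(c) $C'$ consists of $C\setminus A$ and the members of $A$ with an end in $W'$.*

*The cost of the move is $c(A\setminus C)$.*

Figure 2 gives the algorithm.

> *Algorithm TCSSP*
>
> **begin**
>
> **Set** $L:=\min\{n,\lceil\log(nT)\rceil\}$ and compute $\mathcal W$ and $f$ by Lemma 7
>
> **Initialize** $d(V,\varnothing):=0$ and $d(W,C):=\infty$ for all other states
>
> **For** every state $(W,C)$, in order of decreasing $|W|$, **do**
>
> &emsp;**For** every move $A$ from $(W,C)$ to a state $(W',C')$ **do**
>
> &emsp;&emsp;$d(W',C'):=\min\{d(W',C'),\,d(W,C)+c(A\setminus C)\}$
>
> **Return** $d(\varnothing,\varnothing)$
>
> **end.**

**Fig. 2.** Algorithm TCSSP.

**Lemma 8.** *Algorithm TCSSP returns the length of a shortest simple path.*

*Proof.* The algorithm returns the least cost of a sequence of moves from $(V,\varnothing)$ to $(\varnothing,\varnothing)$.

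Consider such a sequence $A_1,A_2,\dots$, and let $D_1,D_2,\dots$ be the discarded sets, which partition $V$. Let $F$ be the union of the $A_i$. Suppose that $a\in F$ has its ends in $D_i$ and $D_j$, with $i<j$. If $a\in A_i$, then $a$ enters $C$ by (c) and stays there until move $j$, so $a\in A_j$ by (b). If $a\in A_j$, then by (b) it was in $C$, and only move $i$ can have put it there. Thus $A_i$ consists of all members of $F$ with an end in $D_i$, and each member is paid for once. By (a), $F$ is valid at every vertex. The cost $c(F)$ is therefore at least the optimum.

Conversely, let $F$ be a shortest simple path, and take the chain that Lemma 7 gives for it. Pair each member $W$ with the timed arcs of $F$ that have exactly one end in $W$. By (ii), these pairs are states. By (i), at most two timed arcs of $F$ have an end in the difference of two consecutive members, and they form a move. The total cost is $c(F)$. ■

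**Lemma 9.** *Algorithm TCSSP runs in time $2^{O(\sqrt{n\log(nT)})}+(nT)^{O(1)}$.*

*Proof.* Let $N=m(T+1)+1$, which exceeds the number of timed arcs. There are at most $|\mathcal W|N^f$ states, and at most $|\mathcal W|N^2$ moves from each. The running time is therefore

$$2^{O(\sqrt{nL})}\,(nT)^{O(\sqrt{n/L})}.$$

If $L=\lceil\log(nT)\rceil$, this is $2^{O(\sqrt{n\log(nT)})}$. Otherwise, $L=n<\log(nT)$, and it is $(nT)^{O(1)}$. ■

The path itself is recovered by tracing the moves backward and dropping any cycles. The states and moves do not depend on the lengths, so the algorithm is also a $(\min,+)$ circuit. From Lemmas 8 and 9, we obtain

**Theorem 3.** *Fix $t$. On networks with no $K_t$ minor, nonnegative transit times, and arbitrary waiting bounds, the TCSSP problem can be solved in time $2^{O(\sqrt{n\log(nT)})}+(nT)^{O(1)}$. For $n\le T\le2^n$, this is $2^{O(\sqrt{n\log T})}$, and the same bound holds for the size of a $(\min,+)$ circuit.*

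## 7. MINOR-CLOSED CLASSES AND RESTLESS PATHS

Theorems 1 and 3 settle the middle case of the following classification. The other two cases follow from standard arguments.

**Theorem 4.** *Assume ETH. Let $\mathcal C$ be a minor-closed class of graphs, and let $\tau$ be an admissible horizon. The optimal running time for the TCSSP problem with $\Gamma\in\mathcal C$ and $T=\tau(n)$ is*

1. *polynomial in $n$ and $T$, if $\mathcal C$ omits some planar graph;*
2. *$2^{\Theta(\sqrt{n\log T})}$, if $\mathcal C$ contains all planar graphs but not all graphs;*
3. *$2^{\Theta(n)}$, if $\mathcal C$ contains all graphs.*

*Proof.* In case 1, $\mathcal C$ has bounded treewidth [18]. Choose at each vertex $x$ a set of timed arcs incident with $x$ and valid at $x$. There are at most $N^2$ choices, with $N$ as in Lemma 9. Require adjacent vertices to agree on the timed arcs between them, and charge each timed arc at its tail. Dynamic programming over a tree decomposition of bounded width minimizes the total in $(nT)^{O(1)}$ time.

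In case 2, $\mathcal C$ omits some $K_t$, so Theorems 1 and 3 apply.

In case 3, run Algorithm TCSSP with $\mathcal W$ the family of all subsets of $V$ and with $f=1$. Discarding the vertices of the path in order gives the required chain, and the time is $4^n(nT)^{O(1)}=2^{O(n)}$. For the lower bound, take unit transit times and zero waiting. Open the arcs into $z$ only at time $n-2$, and keep all other arcs open. An open simple path is then a Hamiltonian path from $s$ to $z$, whose existence cannot be decided in time $2^{o(n)}$ under ETH [9]. ■

We finally turn to the undirected model of [7]. Each edge has a set of positive integer time labels, and the largest label is the *lifetime*. A simple path from $s$ to $z$ is *$\Delta$-restless* if its edges can be assigned labels $u_1,u_2,\dots$ from their sets with $u_i\le u_{i+1}\le u_i+\Delta$. The *strict* version also requires $u_i<u_{i+1}$.

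**Theorem 5.** *Fix $\Delta\ge1$, and consider either version. In planar graphs with lifetime polynomial in $n$, the existence of a $\Delta$-restless path can be decided in time $2^{O(\sqrt{n\log n})}$. Under ETH, it cannot be decided in time $2^{o(\sqrt{n\log n})}$, even for maximum degree six and lifetime $O(n)$.*

*Proof.* For the upper bound, replace each edge by two opposite arcs that are open at its labels. Use transit time 0 and waiting bound $\Delta$, or, in the strict version, transit time 1 and waiting bound $\Delta-1$. Let $T$ exceed the lifetime by one, put $\mathcal U_s=T$, and apply Theorem 3.

For the lower bound, take a 3-CNF formula with $\mu$ clauses. Put $\ell=\lfloor\log(3\mu)\rfloor$, $k=\lceil3\mu/\ell\rceil$, and $M=k\ell$. Repeat clauses until there are $M$, and build the network of Lemma 5 with zero waiting and $T=kR$. Since $Q\le M$, both $T$ and the sum of all transit times are $\Theta(kM)=\Theta(\mu^2/\log\mu)$.

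Replace each arc $e$ of transit time $b$ by an undirected path with $3b$ edges. For each open timed arc $(e,u)$, give the $h$th of these edges the label $\Delta(3u+h)$. The resulting graph is planar and has maximum degree at most six. It has $n=\Theta(\mu^2/\log\mu)$ vertices and lifetime $O(n)$. Every open simple path of the network yields a strict $\Delta$-restless path.

Conversely, take a $\Delta$-restless path in either version. It traverses completely every subdivided arc that it enters. After division by $\Delta$, its consecutive labels differ by 0 or 1, and the label of an $h$th edge is congruent to $h$ modulo 3. A backward traversal would require a difference congruent to $-1$, so all traversals are forward. The residue then rises by one at every step, also from one arc to the next. Hence every difference is exactly 1.

If the path enters $e$ with label $\Delta(3u+1)$, then $(e,u)$ is open, and the path enters the next arc with label $\Delta(3(u+b)+1)$. The first gate is open only at time 0. We thus obtain an open simple path with zero waiting. By Lemma 5, a restless path exists if and only if the formula is satisfiable. The construction takes polynomial time and $\sqrt{n\log n}=O(\mu)$, which proves the bound. ■

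## 8. CONCLUSIONS

With zero or bounded waiting, the running times of [6] depend on allowing revisits. Without revisits, and for admissible horizons, planar networks require time $2^{\Theta(\sqrt{n\log T})}$ under ETH. For recursions built from minima and sums, this bound is unconditional. Among minor-closed classes, and under ETH, a running time polynomial in $n$ and $T$ remains possible exactly when the treewidth is bounded.

Our lower bounds limit the waiting at every vertex. Revisits to a vertex with unlimited waiting can always be removed, so one could study planar networks in which only $p$ vertices have a waiting bound. We do not know whether $n$ can then be replaced by $p$ in the exponent, at the cost of a factor polynomial in $n$ and $T$.
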